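# A Short Proof of the Optimal Computation Load in Tree Gradient Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—In tree gradient coding, a master collects a gradient from $L$ layers of workers. Every parent has $n$ children, any $s<n$ of which may straggle. Reisizadeh, Prakash, Pedarsani and Avestimehr showed that the minimum fraction of the data per worker is $1/\sum_{l=1}^{L}\left(\frac{n}{s+1}\right)^l$. We give a short, self-contained proof. For the converse, we weight a copy of a data point in layer $l$ by $(s+1)^{-l}$ and let the $s$ heaviest children of every parent straggle. For achievability, we write the allocation and the messages in closed form and verify them with one interpolation identity. The converse covers nonlinear strategies. The construction is linear, and it meets the bound whenever the bound amounts to a whole number of data points per worker, which is a necessary condition.**

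## I. Introduction

In synchronous distributed gradient descent, each iteration waits for a sum of partial gradients, so a few slow workers can delay the whole computation. Gradient Coding (GC), due to Tandon et al. [1], removes this delay by replicating data. With $n$ workers, of which any $s$ may straggle, the optimal fraction of the data per worker is $(s+1)/n$.

To relieve congestion at the master, Reisizadeh et al. [2] introduced Tree Gradient Coding (TGC), in which workers both compute gradients and combine the messages of their children. Their main theorem determines the optimal computation load on a regular tree. The only earlier proof that we know is the one to which [2] defers, in [3, Appendix C]. Its achievability part invokes the randomized code of [1] at every parent, passes weighted data sets down the tree, and solves a recurrence for their sizes. Its converse first reduces to schemes that place each data point in exactly $s+1$ sub-trees of the master. It then uses this reduction in a separate claim, which carries the argument to the lower parents.

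In this paper, we prove the same theorem without these steps.

- **Converse.** One greedy straggler pattern shows that the copies of each data point have total weight at least $1$. Summing over the data points gives the bound. We make no reduction and use no structural property of optimal schemes.
- **Achievability.** Each data point is stored in a single layer, on a Cartesian product of sets of size $s+1$. The load is then a direct count, with no recurrence, and decoding is polynomial interpolation, with no random matrices.

Several ingredients come from earlier work. The one-layer code in Section II is the Reed–Solomon gradient code of Halbawi et al. [4] with real evaluation points; see also [5]. Nested codes for two layers, with data stored only at the leaves, appear in Tang et al. [6] and, in polynomial form, in Gholami et al. [7]. Our scheme can be viewed as an explicit member of the recursive family of [2], chosen so that the recursion disappears. The weight inequality has the form of Kraft's inequality [8]. Discarding the heaviest part at each step is the potential method of Erdős and Selfridge [9], as used in Spencer's tenure game [10], and bounding a load through weights is familiar from quorum systems [11]. Our contribution is the weighted converse for TGC and the closed form that matches it. The only outside fact used in the proofs is Lagrange interpolation.

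**Notation.** We write $[m]=\{1,\dots,m\}$. A word $v$ has length $|v|$ and letters $v_1,v_2,\dots$. The empty word is $\varnothing$, and $vi$ is $v$ followed by the letter $i$.

## II. Background

Let $\mathcal D$ be a set of $d$ data points. In a given iteration, each $x\in\mathcal D$ has a gradient $\mathbf g_x\in\mathbb R^p$. We put $\mathbf g_{\mathcal P}=\sum_{x\in\mathcal P}\mathbf g_x$ for $\mathcal P\subseteq\mathcal D$, and the master wants $\mathbf g=\mathbf g_{\mathcal D}$. As usual in GC, a strategy must work for arbitrary values of the vectors $\mathbf g_x$.

**Example 1** (GC by interpolation)**.** Take three workers and one straggler. Split $\mathcal D$ into $\mathcal D_1,\mathcal D_2,\mathcal D_3$, and let

$$f_1(z)=1-z/3,\qquad f_2(z)=1-z/2,\qquad f_3(z)=1-z.$$

Worker $i$ sends the value of $\sum_\kappa f_\kappa(z)\,\mathbf g_{\mathcal D_\kappa}$ at $z=i$. One $f_\kappa$ vanishes there, so the worker needs only two batches. The function is affine in $z$, so any two messages determine its value at $0$, which is $\mathbf g$.

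For general integers $0\le s<n$, write

$$\frac{n}{s+1}=\frac{k}{b}\quad\text{in lowest terms.}$$

Write out the list $1,\dots,n$ a total of $b$ times in a row, and cut the resulting $bn=k(s+1)$ entries into consecutive blocks $W_1,\dots,W_k$ of length $s+1$. Since $s+1\le n$, no block repeats an entry. Hence **every $i\in[n]$ lies in exactly $b$ blocks**. For $\kappa\in[k]$, define

$$f_\kappa(z)=\prod_{i\in[n]\setminus W_\kappa}\left(1-\frac zi\right).$$

By inspection,

$$\deg f_\kappa=n-s-1,\qquad f_\kappa(0)=1,\qquad f_\kappa(i)=0\ \text{ for } i\in[n]\setminus W_\kappa. \tag{1}$$

Finally, let $P$ be a polynomial of degree less than $n-s$ with coefficients in $\mathbb R^p$, and let $I\subseteq[n]$ have size $n-s$. Lagrange interpolation gives

$$P(0)=\sum_{i\in I}\lambda_{I,i}\,P(i),\qquad \lambda_{I,i}=\prod_{j\in I\setminus\{i\}}\frac{j}{j-i}. \tag{2}$$

## III. Motivating Example and Main Result

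We first illustrate both halves of the proof on the tree used as an example in [2].

**Example 2** (Two layers)**.** The master has three children $i\in[3]$, each of which has three children $ij$. One child of each parent may straggle. Take $d=15$, and split the data into three batches $\mathcal D_\kappa$ of size $2$ and nine batches $\mathcal D_{\kappa\kappa'}$ of size $1$. With the polynomials of Example 1, put

$$G(y)=\sum_{\kappa}f_\kappa(y)\,\mathbf g_{\mathcal D_\kappa},\qquad H(y,z)=\sum_{\kappa,\kappa'}f_\kappa(y)f_{\kappa'}(z)\,\mathbf g_{\mathcal D_{\kappa\kappa'}}.$$

Leaf $ij$ sends $H(i,j)$, which involves four batches of size $1$. Worker $i$ computes $G(i)$ from two batches of size $2$, interpolates $H(i,0)$ from any two children, and sends $G(i)+H(i,0)$. From any two such messages, the master interpolates $G(0)+H(0,0)=\mathbf g$. Every worker stores $4/15$ of the data.

For the converse, give weight $1/2$ to each worker in the first layer and weight $1/4$ to each leaf. We will see that the workers storing any given point must have total weight at least $1$. All workers together weigh $3/2+9/4=15/4$, so some worker stores at least $4/15$ of the data.

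In general, we identify the nodes of the $(n,L)$–regular tree with the words over $[n]$ of length at most $L$. The master is $\varnothing$, and the workers in layer $l$ are the words of length $l$. A node $v$ with $|v|<L$ is a *parent*, and its children are $vi$ for $i\in[n]$.

A *strategy* fixes in advance a set $\mathcal D(v)\subseteq\mathcal D$ for every worker $v$. The master stores no data. A straggler sends nothing. Every other worker $v$ sends its parent a function of the gradients $\mathbf g_x$, $x\in\mathcal D(v)$, and of what it receives from its children.

**Definition 1.** A *straggler pattern* is a choice of $s$ straggling children for every parent. A strategy is *$\alpha$-resilient*, where $\alpha=s/n$, if the master recovers $\mathbf g$ under every straggler pattern. Its *computation load* is $r=\max_v|\mathcal D(v)|/d$.

The TGC problem of [2] asks for an $\alpha$-resilient strategy that loads all workers equally and is *linear* in the following sense. Each node $v$ has two fixed linear combinations of the gradients: a message $\mathbf m_v$, and a local term $\mathbf h_v$ that involves only points stored at $v$. They must satisfy:

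- $\mathbf m_\varnothing=\mathbf g$ and $\mathbf h_\varnothing=\mathbf 0$;
- $\mathbf m_v=\mathbf h_v$ at every leaf;
- at every parent $v$, the message $\mathbf m_v$ is a linear combination of $\mathbf h_v$ and the messages of any $n-s$ children, with coefficients that do not depend on the gradients.

These are the span conditions (6), (8) and (9) of [2].

**Theorem 1** ([2, Theorem 1])**.** *Consider the $(n,L)$–regular tree with $L\ge1$, an integer $0\le s<n$, and $d\ge1$ data points. Let $\alpha=s/n$ and*

$$r_{\mathsf{TGC}}=\frac{1}{\left(\frac{n}{s+1}\right)+\cdots+\left(\frac{n}{s+1}\right)^{L}}.$$

*Every $\alpha$-resilient strategy has computation load $r\ge r_{\mathsf{TGC}}$. If $r_{\mathsf{TGC}}\,d$ is an integer, there is a linear $\alpha$-resilient strategy in which every worker stores exactly $r_{\mathsf{TGC}}\,d$ points.*

**Remark 1.** The integrality condition is implicit in [2], where each worker receives $r_{\mathsf{TGC}}\,d$ points. It is necessary for equality, because $rd$ is always an integer. No other divisibility assumption is made on $n$, $s$ or $d$.

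**Remark 2.** For arbitrary $d$, let $M$ be the least multiple of $b^L$ with $M\ge r_{\mathsf{TGC}}\,d$. Then $M/r_{\mathsf{TGC}}$ is an integer, and we can pad $\mathcal D$ to this size with dummy points of zero gradient. Theorem 1 then gives a load below $r_{\mathsf{TGC}}+b^L/d$. So on a fixed tree, the minimum load tends to $r_{\mathsf{TGC}}$ as $d\to\infty$.

Theorem 1 is the combination of Lemmas 1 and 2 below.

## IV. Achievability and Converse

We describe the scheme, verify it, and then prove the lower bound. For the scheme, assume that $M=r_{\mathsf{TGC}}\,d$ is an integer.

**Task Allocation:** A *label* is a word $u$ over $[k]$ with $1\le|u|\le L$.

1) Partition $\mathcal D$ into batches $\mathcal D_u$, one for each label, with $|\mathcal D_u|=M/b^{|u|}$.
2) Store a batch $\mathcal D_u$ with $|u|=l$ at the workers $v\in W_{u_1}\times\cdots\times W_{u_l}$ of layer $l$.

**Distributed Gradient Aggregation:** For a node $v$ and a label $u$ with $|u|\ge|v|$, define

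$$c(v,u)=\prod_{j=1}^{|v|}f_{u_j}(v_j).$$

The local term and the message of $v$ are the following sums over labels:

$$\mathbf h_v=\sum_{|u|=|v|}c(v,u)\,\mathbf g_{\mathcal D_u},\qquad \mathbf m_v=\sum_{|u|\ge|v|}c(v,u)\,\mathbf g_{\mathcal D_u}.$$

Empty products equal $1$, so $\mathbf m_\varnothing=\mathbf g$. Also $\mathbf h_\varnothing=\mathbf 0$, and $\mathbf m_v=\mathbf h_v$ at every leaf.

**Lemma 1** (Achievability)**.** *If $M=r_{\mathsf{TGC}}\,d$ is an integer, the scheme above is a well-defined linear $\alpha$-resilient strategy, and every worker stores exactly $M$ points.*

*Proof. Batch sizes.* The sizes add up to $M\sum_{l=1}^L(k/b)^l=d$. Multiplying by $b^L$ gives $M\sum_{l=1}^L k^lb^{L-l}=b^Ld$. The last sum is congruent to $k^L$ modulo $b$, so it is coprime to $b$. Hence $b^L$ divides $M$, and all the sizes are integers.

*Load.* Let $v$ be a worker in layer $l$. Each letter of $v$ lies in exactly $b$ blocks, so $v$ stores $b^l$ batches of size $M/b^l$, that is, $M$ points. By (1), $c(v,u)=0$ for every other label $u$ of length $l$. So $v$ can compute $\mathbf h_v$.

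*Decoding.* For a parent $v$ with $|v|=l$, consider

$$P_v(z)=\sum_{|u|>l}c(v,u)\,f_{u_{l+1}}(z)\,\mathbf g_{\mathcal D_u}.$$

By definition, $P_v(i)=\mathbf m_{vi}$ for $i\in[n]$. By (1), $P_v$ has degree less than $n-s$ and $P_v(0)=\mathbf m_v-\mathbf h_v$. So for every $I\subseteq[n]$ of size $n-s$, (2) gives

$$\mathbf m_v=\mathbf h_v+\sum_{i\in I}\lambda_{I,i}\,\mathbf m_{vi}.$$

Thus, from the leaves upward, every non-straggling node can compute its message, and the master obtains $\mathbf m_\varnothing=\mathbf g$. ∎

**Lemma 2** (Converse)**.** *Every $\alpha$-resilient strategy on the $(n,L)$–regular tree, linear or not, has $r\ge r_{\mathsf{TGC}}$.*

*Proof.* Fix $x\in\mathcal D$. Place weight $(s+1)^{-|v|}$ on each worker $v$ that stores $x$, and let $w_x(v)$ be the total weight in the sub-tree rooted at $v$, including $v$ itself. At every parent, let the $s$ children with the largest $w_x$ straggle, breaking ties arbitrarily.

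A non-straggling child weighs no more than any of its $s$ straggling siblings, and these $s+1$ sub-trees are disjoint. So its value of $w_x$ is at most $1/(s+1)$ times that of its parent.

Some worker $v$ that stores $x$ has no straggler on its path to the master, itself included. Otherwise, changing $\mathbf g_x$ alone would change $\mathbf g$ but nothing that the master receives. Applying the previous paragraph along this path gives

$$(s+1)^{-|v|}\le w_x(v)\le (s+1)^{-|v|}\,w_x(\varnothing),$$

so $w_x(\varnothing)\ge1$. Summing over $x$,

$$d\le\sum_{x\in\mathcal D}w_x(\varnothing)=\sum_{v\ne\varnothing}\frac{|\mathcal D(v)|}{(s+1)^{|v|}}\le rd\sum_{l=1}^{L}\frac{n^l}{(s+1)^l}=\frac{rd}{r_{\mathsf{TGC}}}.\qquad ∎$$

**Remark 3.** The two proofs match exactly. A point stored in layer $l$ of our scheme has $(s+1)^l$ copies, each of weight $(s+1)^{-l}$, so its total weight is $1$. If only the leaves may store data, the same count gives $r\ge\left(\frac{s+1}{n}\right)^L$, which is the regular case of [6, Corollary 2].
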